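\documentclass[final,12pt]{elsarticle}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{One-sided recurrent channels and their stationary envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A channel is recurrent if its hookup with every recurrent source is recurrent. This paper determines all one-sided recurrent channels between standard alphabets. A channel is recurrent if and only if its output law is recurrent at each periodic input and a single two-sided stationary channel dominates it at every non-periodic two-sided input. A recurrent source need not be asymptotically mean stationary (AMS). In contrast, a recurrent channel is proved to be AMS with respect to every recurrent AMS source which gives no mass to periodic sequences. The restriction on periodic inputs cannot be removed, and the dominating channel cannot always be chosen one-sided. The channels dominated at all inputs are exactly those which preserve both recurrence and the recurrent AMS property. This class is stable under cascading, whereas the class of recurrent channels is not.
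\end{abstract}

\end{frontmatter}

\section{Introduction}\label{SecIntro}

A stability property of sources induces one of channels: a channel has the property if it passes it from any source to the joint input/output process. In this way \cite{Simon} considers quasi-stationary channels, asymptotically mean stationary (AMS) channels and recurrent AMS (R-AMS) channels, and proposes a hierarchy between them. The same paper introduces recurrent channels, which pass on recurrence alone. They are given no place in the hierarchy. The question answered here is: which channels are recurrent, and how far from stationarity can they be?

For a source, recurrence is a weak property. It says that events happen again, and nothing about their frequencies. The same could be expected for a channel. It is proved below that, periodic inputs aside, the opposite holds. Let $x^+$ denote the non-negative coordinates of a two-sided sequence $x$. For any recurrent one-sided channel $\nu$ between standard alphabets, there is a two-sided channel $\sigma$ which commutes with the shifts and satisfies
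\begin{equation}\label{EqIntro}
\nu(x^+,\cdot)\ll\sigma^+(x,\cdot)\quad\text{for every non-periodic }x,
\end{equation}
where $\sigma^+(x,\cdot)$ is the law of the non-negative output coordinates. The channel $\sigma$ depends on no source and there is no exceptional null set. Conversely, (\ref{EqIntro}) and the recurrence of $\nu(z,\cdot)$ for periodic $z$ imply that $\nu$ is recurrent (Proposition~\ref{PropMain}).

It follows that a recurrent channel is R-AMS with respect to every R-AMS source without periodic part. It is an R-AMS channel if and only if its output laws at periodic inputs are AMS, and then $\sigma$ can be chosen so that (\ref{EqIntro}) holds for all $x$ (Proposition~\ref{PropClass}). On the other hand, some quasi-stationary channels are not recurrent.

The difficulty is to produce $\sigma$, since a recurrent source gives no control on Ces\`aro means. The proof attempts to build, by repeated doubling, a recurrent source with a non-recurrent hookup. When a doubling is impossible, the shifted output laws overlap, and their asymptotic centre for the Hellinger distance supplies a part of $\sigma$.

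Section~\ref{SecRelated} discusses earlier work and Section~\ref{SecDef} fixes the definitions. Sections~\ref{SecSources} and~\ref{SecChannels} express recurrence of sources and of channels by means of wandering sets. Section~\ref{SecCore} contains the main construction, for an invertible input shift. One-sided recurrent channels are characterized in Section~\ref{SecMain}, compared with the other classes in Section~\ref{SecClass} and put in cascade in Section~\ref{SecCascade}.

\section{Related works}\label{SecRelated}

AMS sources are studied in \cite{GK} and two-sided AMS channels in \cite{FGK}. There, a dominating stationary channel is obtained from the AMS assumption, almost everywhere for a stationary source. Here only recurrence is assumed, and the domination also holds at non-periodic inputs which are typical for no stationary source.

Proposition 2 of \cite{Simon} states that a hookup $\mu\nu$ is recurrent if and only if $\mu$ and $\mu$-almost all the laws $\nu(x,\cdot)$ are recurrent. Proposition 10 of \cite{Simon} deduces that a cascade ending with a recurrent channel is recurrent. These two statements do not hold as written, see Examples~\ref{ExWalk} and~\ref{ExCascade}. Only the definitions of \cite{Simon} are used below.

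Two extreme cases of the question have been treated in other terms. If the output is independent of the input, the hookup is a Cartesian product. An ergodic nonsingular transformation with no equivalent finite invariant measure has a non-conservative product with some conservative transformation \cite{ALW,SchmidtWalters}, which can be chosen of rank one \cite{Elyze}. The topological analogue is the equivalence of product recurrence and distality, see \cite{AF}. In these works the second factor can be designed freely. For a general channel this is not so, because the output law changes with the input, in a merely measurable way.

At the other extreme, a two-sided noiseless channel $f$ defines a subrelation of the orbit relation of the shift, which links $x$ to its $n$-th shift when $f$ commutes with that shift at $x$. This case is in substance covered by the dichotomies for subrelations of bounded finite index in \cite{CCM} and \cite[Section 4]{dRM}. The present paper treats arbitrary noisy channels and non-invertible shifts. Its conclusion may be contrasted with \cite{IM}, where recurrence conditions on a single Borel action are shown not to yield invariant probabilities.

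Several tools are borrowed. Section~\ref{SecSources} is the construction of \cite{KW,SW}, written for maps which may be non-invertible. Asymptotic centres are due to Edelstein \cite{Edelstein}. The doubling argument follows the pattern of the classical proofs of the $G_0$ dichotomy of Kechris, Solecki and Todorcevic: Miller's proof, see \cite[Section 1]{dRM}, and its variant by A.~Bernshteyn which keeps finite configurations outside a $\sigma$-ideal. The trimming of events at each step resembles \cite[Lemma 3.6]{Elyze}.

\section{Sources and Channels}\label{SecDef}

A \emph{system} $(\Omega,R)$ is a standard Borel space with a Borel map $R:\Omega\to\Omega$. All sets and maps are Borel unless they are defined as images. A \emph{morphism} is a map between systems which commutes with the dynamics. A point $x$ is \emph{periodic} if $R^px=x$ for some $p\geq1$. The image of a finite measure $\alpha$ by a map $g$ is written $g\alpha$, and $|\alpha|$ is its total mass.

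A \emph{source} is a probability $\mu$ on a system. It is \emph{stationary} if $R\mu=\mu$, \emph{recurrent} if $\mu(F\setminus\bigcup_{n\geq1}R^{-n}F)=0$ for all $F$, and \emph{AMS} if $\frac1n\sum_{i<n}\mu(R^{-i}F)$ converges for all $F$. The limit $\overline\mu$ is then the stationary mean. A source which is recurrent and AMS is \emph{R-AMS}. These properties are preserved by morphisms. The following is in \cite{GK} and \cite[Theorem 7.4]{Gray}.

\begin{lemma}\label{LemGK}
A source is R-AMS if and only if it is dominated by a stationary source. In this case $\mu\ll\overline\mu$.
\end{lemma}

Let $(X,T)$ and $(Y,S)$ be systems. The product $X\times Y$ carries $T\times S$. A \emph{kernel} is a family $(\nu_x)_{x\in X}$ of finite measures on $Y$ such that $x\mapsto\nu_x(G)=\nu(x,G)$ is Borel for each $G$. A \emph{channel} is a kernel of probabilities. Its hookup with a source is $\mu\nu(O)=\int\nu_x(O_x)\,d\mu$, where $O_x$ is the section of $O$ at $x$.

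\begin{definition}
A channel $\nu$ is recurrent (resp.\ R-AMS, quasi-stationary) if $\mu\nu$ is recurrent (resp.\ R-AMS, stationary) for every recurrent (resp.\ R-AMS, stationary) source $\mu$. A kernel $\sigma$ is equivariant if $S\sigma_x=\sigma_{Tx}$ for every $x$. A channel is stationary with respect to a stationary source $\mu$ if this identity holds $\mu$-a.e.
\end{definition}

Alphabets $A,B,C$ are non-empty standard Borel spaces. A \emph{one-sided} channel $[A,\nu,B]$ goes from $A^{\mathbb N}$ to $B^{\mathbb N}$, and a \emph{two-sided} one from $A^{\mathbb Z}$ to $B^{\mathbb Z}$. Input shifts are denoted by $T$ and output shifts by $S$. The projection on the non-negative coordinates is $\pi x=x^+$, and $\sigma_x^+=\pi\sigma_x$.

\begin{definition}
A stationary envelope of a one-sided channel $[A,\nu,B]$ on a set $E\subset A^{\mathbb Z}$ is an equivariant two-sided channel $\sigma$ such that $\nu_{x^+}\ll\sigma^+_x$ for every $x\in E$.
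\end{definition}

Two facts from \cite[13.3, 13.11, 15.2]{Kechris} will be used. First, the image of a Borel set by an injective Borel map is Borel. Second, given a system $(\Omega,R)$ and countably many Borel maps from $\Omega$ to Polish spaces, some Polish topology with the same Borel sets makes these maps and $R$ continuous. To obtain the continuity of $R$, one refines repeatedly, making $R$ continuous from each topology to the previous one, and takes the topology generated by the union.

\section{Recurrence of Sources}\label{SecSources}

This section describes the sets which are null for all recurrent sources, and a way to build recurrent sources.

\begin{definition}
A set $W$ is wandering if $W\cap R^{-n}W=\emptyset$ for all $n\geq1$. A transient set is a countable union of wandering sets.
\end{definition}

Transient sets form a $\sigma$-ideal of Borel sets. They contain no periodic point, and their preimages by morphisms are transient.

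\begin{lemma}\label{LemTransient}
Let $(\Omega,R)$ be a system.
\begin{enumerate}
\item A source is recurrent if and only if it vanishes on transient sets.
\item The points of a set $F$ whose forward orbit visits $F$ finitely often form a transient set. If $R$ is invertible, the same holds for backward orbits.
\item If a real function $j$ satisfies $j\circ R\leq j$, then $\{j\circ R<j\}$ is transient.
\item If $R$ is invertible, any transient set is contained in a disjoint union $\bigcup_{n\in\mathbb Z}R^nW$ with $W$ wandering.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $F'=F\setminus\bigcup_{n\geq1}R^{-n}F$ is wandering, and $F'=F$ when $F$ is wandering. This gives 1. The set in 2 is contained in $\bigcup_{n\geq0}R^{-n}F'$, and an invertible $R$ has the same wandering sets as $R^{-1}$. For 3, the sets $\{j\circ R<t\leq j\}$, $t\in\mathbb Q$, are wandering. For 4, given wandering sets $W_i$, take $W=\bigcup_i\bigl(W_i\setminus\bigcup_{l<i}\bigcup_{n\in\mathbb Z}R^nW_l\bigr)$.
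\end{proof}

\begin{definition}
Let $R$ be continuous on a complete separable metric space $\Omega$. A tower consists of non-empty sets $(U_k)_{k\geq0}$ and integers $(n_k)_{k\geq1}$ such that, with $h_0=0$ and $h_k=n_1+\dots+n_k$, for all $k\geq1$:
\begin{gather}
n_k>h_{k-1},\qquad U_k\subset U_{k-1}\cap R^{-n_k}U_{k-1},\label{EqNest}\\
\operatorname{diam}R^jU_k\leq1/k\quad(0\leq j\leq h_k).\label{EqSmall}
\end{gather}
It is separated by a continuous map $g$ into a metric space if, for all $k\geq1$,
\begin{equation}\label{EqSep}
\text{the sets }g(R^jU_k),\ 0\leq j\leq h_k,\text{ have disjoint closures.}
\end{equation}
\end{definition}

\noindent{\bf Remark.} Fix $k$ and $h_k$. By continuity and separability, $\Omega$ is covered by countably many open sets which satisfy (\ref{EqSmall}) in place of $U_k$. The points $x$ for which the $g(R^jx)$, $j\geq0$, are distinct are covered by countably many open sets which satisfy both (\ref{EqSmall}) and (\ref{EqSep}).

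\medskip
Let $\Xi$ be the set of binary sequences $\omega=(\omega_i)_{i\geq1}$ which are not eventually constant, with the fair coin probability $P$. The odometer $\tau$, which adds $1$ to $\omega_1$ with carry to the right, is a bijection of $\Xi$ preserving $P$. Given a tower, let $s_k(\omega)=\sum_{i\leq k}\omega_in_i$. By (\ref{EqNest}), $s_k(\omega)$ determines $\omega_1,\dots,\omega_k$, and the sets $R^{s_k(\omega)}U_k$ decrease. By (\ref{EqSmall}), their closures have a unique common point $\varphi(\omega)$, and
\begin{equation}\label{EqPhi}
\varphi(\omega)=\lim_kR^{s_k(\omega)}u_k\quad\text{for any choice of }u_k\in U_k.
\end{equation}
The convergence is uniform, so $\varphi$ is continuous.

\begin{lemma}\label{LemTower}
Let a tower be given.
\begin{enumerate}
\item There is a function $r:\Xi\to\{1,2,\dots\}$ such that $\varphi(\tau\omega)=R^{r(\omega)}\varphi(\omega)$. Any map from $\Xi$ to a system which satisfies this identity sends $P$ to a recurrent source.
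\item Let the tower be separated by $g$. If $g(R^n\varphi(\omega))=g(\varphi(\omega'))$ with $n\geq0$, then $s_k(\omega')=s_k(\omega)+n$ for all large $k$, and $R^n\varphi(\omega)=\varphi(\omega')$. In particular $g\circ\varphi$ is injective.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Let $i$ be the position of the first zero of $\omega$ and $r(\omega)=n_i-h_{i-1}$. Then $s_k(\tau\omega)=s_k(\omega)+r(\omega)$ for $k\geq i$, and (\ref{EqPhi}) gives the identity. Under a map satisfying the identity, the preimage of a wandering set is wandering for $\tau$, hence $P$-null.

2) Since $\omega$ has infinitely many zeros, $s_k(\omega)+n\leq h_k$ for large $k$. The point $g(R^n\varphi(\omega))$ lies in the closures of $g(R^{s_k(\omega)+n}U_k)$ and of $g(R^{s_k(\omega')}U_k)$. By (\ref{EqSep}) the two exponents are equal, and (\ref{EqPhi}) gives $R^n\varphi(\omega)=\varphi(\omega')$. The case $n=0$ gives injectivity.
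\end{proof}

For invertible maps, the last assertion of the next lemma is due to Shelah and Weiss \cite{SW}.

\begin{lemma}\label{LemSW}
Let $E$ be a non-transient set in a system and $g$ a Borel map into a Polish space. For a Polish topology making $R$ and $g$ continuous, there is a tower with $\varphi(\Xi)\subset E$. If the points $g(R^jx)$, $j\geq0$, are distinct for each $x\in E$, the tower can be chosen separated by $g$. Consequently, a set is transient if and only if it is null for all recurrent sources.
\end{lemma}
\begin{proof}
Make $R$, $g$ and $1_E$ continuous, and let $U_0=E$, which is closed. If $U_{k-1}$ is not transient, Lemma~\ref{LemTransient}(2) gives $n_k>h_{k-1}$ such that $U_{k-1}\cap R^{-n_k}U_{k-1}$ is not transient. Its intersection $U_k$ with one of the open sets of the Remark is not transient either. This defines the tower. The source $\varphi P$ is recurrent and carried by $E$.
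\end{proof}

\section{Recurrence of Channels}\label{SecChannels}

Three lemmas are given: a criterion for recurrence which mentions no source, a sufficient condition, and a reduction to two-sided inputs.

\begin{lemma}\label{LemCriterion}
A channel $\nu$ is recurrent if and only if $\{x:\nu_x(W_x)>0\}$ is transient for every wandering (equivalently, every transient) set $W\subset X\times Y$.
\end{lemma}
\begin{proof}
This set is $\mu$-null if and only if $\mu\nu(W)=0$. Apply Lemma~\ref{LemTransient}(1) and Lemma~\ref{LemSW}.
\end{proof}

\begin{lemma}\label{LemEasy}
If $\sigma$ is an equivariant channel and $\nu_x\ll\sigma_x$ for all $x$, then the channel $\nu$ is recurrent.
\end{lemma}
\begin{proof}
Let $W$ be wandering and $w(x)=\sigma_x(W_x)$. Integrating the inequality $\sum_{n\geq0}1_W(T^nx,S^ny)\leq1$ against $\sigma_x$ gives $\sum_{n\geq0}w(T^nx)\leq1$. By Lemma~\ref{LemTransient}(2), each set $\{w>1/l\}$ is transient. Their union contains $\{x:\nu_x(W_x)>0\}$.
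\end{proof}

\begin{lemma}\label{LemTransfer}
A one-sided channel $[A,\nu,B]$ is recurrent if and only if the channel $x\mapsto\nu_{x^+}$ from $A^{\mathbb Z}$ to $B^{\mathbb N}$ is recurrent.
\end{lemma}
\begin{proof}
It is given in \ref{AppTransfer}.
\end{proof}

\section{Recurrent channels with an invertible input shift}\label{SecCore}

Throughout this section, $T$ is invertible and has no periodic point, $(Y,S)$ is any system, and $\nu$ is a recurrent channel from $(X,T)$ to $(Y,S)$. Let $\Sigma$ be the set of equivariant kernels $\sigma$ with $|\sigma_x|\leq1$ for all $x$. It contains the zero kernel.

\begin{proposition}\label{PropCore}
There exists $\sigma\in\Sigma$ such that $\nu_x\ll\sigma_x$ for all $x$ outside a transient set.
\end{proposition}

The proof needs some notation and three lemmas. Write $\sigma\preceq\sigma'$ if $\sigma_x\ll\sigma'_x$ for all $x$. Any sequence $(\sigma^{(i)})_{i\geq1}$ in $\Sigma$ has the upper bound $\sum_i2^{-i}\sigma^{(i)}$.

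Let $\nu^\sigma_x$ be the part of $\nu_x$ which is singular to $\sigma_x$. If $\sigma\preceq\sigma'$, then $\nu^{\sigma'}_x\leq\nu^\sigma_x$. Martingale convergence along finite partitions of $Y$ gives a version of $d\sigma_x/d(\nu_x+\sigma_x)$ which is Borel in $(x,y)$. Its zero set $N$ satisfies
\begin{equation}\label{EqLebesgue}
\sigma_x(N_x)=0,\qquad\nu^\sigma_x=\nu_x(\cdot\cap N_x)\qquad\text{for all }x.
\end{equation}
In particular $\nu^\sigma$ is a kernel.

Fix a countable field $\mathcal G$ which generates the Borel sets of $Y$ and is stable under $S^{-1}$. The Hellinger affinity of two finite measures on $Y$ is
$$
H(\alpha,\beta)=\int\sqrt{\frac{d\alpha}{d\lambda}\frac{d\beta}{d\lambda}}\,d\lambda=\inf_{\mathcal P}\sum_{G\in\mathcal P}\sqrt{\alpha(G)\beta(G)},
$$
where $\lambda$ dominates $\alpha$ and $\beta$, and $\mathcal P$ ranges over the finite partitions of $Y$, either into Borel sets or into elements of $\mathcal G$. These classical formulas show that $H$ is increasing and homogeneous of degree $1/2$ in each argument, and Borel in $x$ when applied to two kernels. They also give:
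\begin{description}
\item[(H1)] $H(\alpha,\beta)\leq H(S\alpha,S\beta)\leq\sqrt{|\alpha|\,|\beta|}$.
\item[(H2)] If $\alpha'\perp\beta$, then $H(\alpha+\alpha',\beta)=H(\alpha,\beta)$.
\item[(H3)] If $H(\alpha,\beta)<\varepsilon$, then $\alpha(Y\setminus D)+\beta(D)<\varepsilon$ for some $D\in\mathcal G$.
\end{description}
In (H3), $D$ is the union of the cells of a suitable partition for which $\alpha(G)\geq\beta(G)$.

A non-invertible shift can destroy the singularity of two measures. The first lemma shows that recurrence prevents this.

\begin{lemma}\label{LemSingular}
Let $\sigma\in\Sigma$. For $x$ outside a transient set, $S^n\nu^\sigma_x\perp\sigma_{T^nx}$ for all $n\geq0$.
\end{lemma}
\begin{proof}
Let $N$ be as in (\ref{EqLebesgue}). By Lemma~\ref{LemTransient}(2) and Lemma~\ref{LemCriterion}, for $x$ outside a transient set and $\nu^\sigma_x$-almost all $y$, the forward orbit of $(x,y)$ visits $N$ infinitely often. Then $S^n\nu^\sigma_x$ is carried by $\bigcup_{i\geq0}S^{-i}N_{T^{n+i}x}$. This set is $\sigma_{T^nx}$-null by equivariance and (\ref{EqLebesgue}).
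\end{proof}

The second lemma turns overlapping measures into an equivariant kernel.

\begin{lemma}\label{LemCentre}
Let $E\subset X$, $\delta>0$, $h\geq0$, and let $(\rho_x)_{x\in E}$ be a kernel with $|\rho_x|\leq1$. Assume that
$$
H(S^n\rho_x,\rho_{T^nx})\geq\delta\quad\text{whenever }n>h\text{ and }x,T^nx\in E.
$$
Then there is $c\in\Sigma$ such that, for each $x\in E$ outside a transient set,
$$
H(S^n\rho_x,c_{T^nx})\geq\delta^2/2\quad\text{for some }n\geq0.
$$
\end{lemma}
\begin{proof}
Let $I_x=\{n\geq0:T^{-n}x\in E\}$ and $X'=\{x:I_x\text{ is infinite}\}$. The set $X'$ is invariant, and $E\setminus X'$ is transient by Lemma~\ref{LemTransient}(2). For $x\in X'$ and $n\in I_x$, let $\rho_{x,n}=S^n\rho_{T^{-n}x}$. For finite measures $\beta$ on $Y$, define
$$
J_x(\beta)=|\beta|-2\liminf_{n\in I_x,\ n\to\infty}H(\beta,\rho_{x,n}),\qquad j(x)=\inf_\beta J_x(\beta).
$$
By (H1), $j(x)\geq-1$. If $l,n\in I_x$ and $n>l+h$, the assumption and (H1) give $H(\rho_{x,l},\rho_{x,n})\geq\delta$. Hence
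$$
j(x)\leq J_x(\delta^2\rho_{x,l})\leq\delta^2-2\delta^2=-\delta^2.
$$

\emph{There is a unique minimizer.} Let $\lambda_x=\sum_{n\in I_x}2^{-n}\rho_{x,n}$. By (H2), removing from $\beta$ a non-zero part singular to $\lambda_x$ strictly decreases $J_x$. So only measures $\beta=f^2\lambda_x$ need be considered, with $f$ in the positive cone of $L^2(\lambda_x)$. Writing $\rho_{x,n}=v_n^2\lambda_x$ with $v_n\geq0$, the functional becomes
$$
K(f)=\|f\|^2-2\liminf_n\langle f,v_n\rangle.
$$
The lower limit is concave and $1$-Lipschitz in $f$. Thus $K$ is continuous and
$$
K\Bigl(\frac{f+f'}2\Bigr)\leq\frac{K(f)+K(f')}2-\frac{\|f-f'\|^2}4.
$$
So all minimizing sequences converge to the same limit, and $J_x$ has a unique minimizer $c_x$. The function $t\mapsto J_x(t^2c_x)$, $t\geq0$, is minimal at $t=1$, which gives
\begin{equation}\label{EqCentre}
\liminf_{n\in I_x}H(c_x,\rho_{x,n})=|c_x|=-j(x)\in[\delta^2,1].
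\end{equation}

\emph{The minimizers form a kernel.} Enumerate as $(f_i)$ the non-negative rational simple functions over $\mathcal G$. They are dense in the positive cone of every $L^2(\lambda_x)$, and $x\mapsto J_x(f_i^2\lambda_x)$ is Borel. Hence $j$ is Borel. Let $i(k,x)$ be the least $i$ with $J_x(f_i^2\lambda_x)<j(x)+1/k$. The kernels $f_{i(k,x)}^2\lambda_x$ converge to $c_x$ in total variation for each $x$.

\emph{Equivariance.} The sets $I_{Tx}$ and $I_x+1$ differ at most by the element $0$, and $\rho_{Tx,n+1}=S\rho_{x,n}$. By (H1),
$$
j(Tx)\leq J_{Tx}(Sc_x)\leq J_x(c_x)=j(x).
$$
By Lemma~\ref{LemTransient}(3,4), $j\circ T=j$ on an invariant set $X''\subset X'$ such that $X'\setminus X''$ is transient. On $X''$, uniqueness of the minimizer gives $Sc_x=c_{Tx}$. Setting $c_x=0$ outside $X''$ yields $c\in\Sigma$.

Finally let $Z$ be the set of $x\in E\cap X''$ at which the conclusion fails. For $x\in Z$, (\ref{EqCentre}) gives $H(S^n\rho_{T^{-n}x},c_x)\geq\delta^2/2$ for all large $n\in I_x$. So $T^{-n}x\notin Z$ for all large $n$, and $Z$ is transient by Lemma~\ref{LemTransient}(2).
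\end{proof}

The third lemma deals with finite approximations of a wandering set.

\begin{definition}
A column $p=(U,L,(G_a)_{a\in L},\theta)$ consists of a set $U\subset X$, a finite set $L\subset\mathbb N$ containing $0$, a number $\theta>0$ and events $G_a\in\mathcal G$ such that
\begin{equation}\label{EqColumn}
G_a\cap S^{-(b-a)}G_b=\emptyset\quad\text{for }a<b\text{ in }L.
\end{equation}
It is persistent if, for every $\sigma\in\Sigma$, the following set is not transient:
$$
V_\sigma(p)=\{u\in U:\nu^\sigma_{T^au}(G_a)>\theta\text{ for all }a\in L\}.
$$
\end{definition}

The set $V_\sigma(p)$ decreases as $\sigma$ increases for $\preceq$. Since sequences in $\Sigma$ have upper bounds:
\begin{description}
\item[(P)] Given countably many non-persistent columns, there is one $\sigma\in\Sigma$ such that $V_{\sigma'}(p)$ is transient for all these columns $p$ and all $\sigma'\succeq\sigma$.
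\end{description}
In particular, if $p$ is persistent and $U$ is covered by countably many sets, then $p$ remains persistent when $U$ is replaced by its intersection with a suitable one of them.

\begin{lemma}\label{LemDoubling}
Let $p=(U,L,(G_a),\theta)$ be persistent, $h=\max L$ and $0<\theta'<\theta$. There are $n>h$ and a persistent column
$$
p'=\bigl(U\cap T^{-n}U,\ L\cup(n+L),\ (G'_a),\ \theta'\bigr)
$$
such that $G'_a\subset G_a$ and $G'_{n+a}\subset G_a$ for all $a\in L$.
\end{lemma}
\begin{proof}
Call any column of this form, persistent or not, a double. There are countably many doubles. Assume that none is persistent, and let $\sigma^{(0)}$ be given by (P). Let $q$ be the cardinality of $L$ and
$$
\varepsilon=\frac{\theta-\theta'}q,\qquad\delta=\frac\varepsilon q,\qquad\gamma=\frac{q\delta^4}4,\qquad\Phi_\sigma(u)=\sum_{a\in L}\nu^\sigma_{T^au}(G_a).
$$

\emph{Claim.} For each $\sigma\succeq\sigma^{(0)}$ there is $\sigma'\succeq\sigma$ such that $\Phi_{\sigma'}\leq\Phi_\sigma-\gamma$ on $V_\sigma(p)$, outside a transient set.

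The number $\gamma$ does not depend on $\sigma$. Applying the claim $l>q/\gamma$ times gives $\sigma^{(l)}$ such that $\Phi_{\sigma^{(l)}}\leq q-l\gamma<0$ on $V_{\sigma^{(l)}}(p)$, outside a transient set. Then $V_{\sigma^{(l)}}(p)$ is transient, which contradicts the persistence of $p$. It remains to prove the claim.

Let $V$ be $V_\sigma(p)$ minus the transient sets $V_\sigma(p')$, where $p'$ ranges over the doubles. For $u\in V$ and $a\in L$, let $\alpha_{u,a}$ be the restriction of $\nu^\sigma_{T^au}$ to $G_a$. Its mass exceeds $\theta$. If $n>h$ and $u,T^nu\in V$, then
\begin{equation}\label{EqOverlap}
H(S^{n+b-a}\alpha_{u,a},\alpha_{T^nu,b})\geq\varepsilon\quad\text{for some }a,b\in L.
\end{equation}
Indeed, otherwise (H3) gives, for all $a,b\in L$, events $D_{ab}\in\mathcal G$ with
$$
\alpha_{u,a}(Y\setminus S^{-(n+b-a)}D_{ab})+\alpha_{T^nu,b}(D_{ab})<\varepsilon.
$$
The events
$$
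G'_a=G_a\cap\bigcap_{b\in L}S^{-(n+b-a)}D_{ab},\qquad G'_{n+b}=G_b\setminus\bigcup_{a\in L}D_{ab}
$$
satisfy (\ref{EqColumn}). For two indices in $L$, or two in $n+L$, this is inherited from $p$. For $a$ and $n+b$ it is ensured by $D_{ab}$. So these events define a double $p'$. Each of them has lost a mass less than $q\varepsilon=\theta-\theta'$, hence $u\in V_\sigma(p')$. This is impossible for $u\in V$, and (\ref{EqOverlap}) is proved.

Define a kernel on $E=T^hV$ by
$$
\rho_{T^hu}=\frac1q\sum_{a\in L}S^{h-a}\alpha_{u,a}.
$$
With $n,u,a,b$ as in (\ref{EqOverlap}), monotonicity and (H1) give
$$
H(S^n\rho_{T^hu},\rho_{T^{n+h}u})\geq\frac1qH(S^{n+h-a}\alpha_{u,a},S^{h-b}\alpha_{T^nu,b})\geq\delta.
$$
Let $c$ be given by Lemma~\ref{LemCentre} and $\sigma'=(\sigma+c)/2$. Write $\alpha_{u,a}=\alpha'_{u,a}+\beta_{u,a}$, where $\alpha'_{u,a}$ is the restriction of $\nu^{\sigma'}_{T^au}$ to $G_a$. The measures $\beta_{u,a}$ are non-negative and $\sum_a|\beta_{u,a}|=\Phi_\sigma(u)-\Phi_{\sigma'}(u)$.

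For $u\in V$ outside a transient set, two properties hold. By Lemma~\ref{LemSingular} applied to $\sigma'$, the measures $S^{n+h-a}\alpha'_{u,a}$ are singular to $c_{T^{n+h}u}$ for all $a\in L$ and $n\geq0$. By Lemma~\ref{LemCentre}, $H(S^n\rho_{T^hu},c_{T^{n+h}u})\geq\delta^2/2$ for some $n\geq0$. For this $n$, (H2) and (H1) give
$$
\frac{\delta^2}2\leq H\Bigl(\frac1q\sum_aS^{n+h-a}\beta_{u,a},\,c_{T^{n+h}u}\Bigr)\leq\Bigl(\frac{\Phi_\sigma(u)-\Phi_{\sigma'}(u)}q\Bigr)^{1/2}.
$$
This is the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropCore}]
If none of the columns $(X,\{0\},Y,1/l)$, $l\geq1$, is persistent, (P) gives $\sigma$ such that $\{x:\nu^\sigma_x\neq0\}$ is transient, as required. Assume that one of them, $p_0$, is persistent, and call its threshold $\theta_0$. A recurrent source with a non-recurrent hookup will be built.

Choose a Polish topology on $X$ making $T$ and the functions $x\mapsto\nu_x(G)$, $G\in\mathcal G$, continuous. Fix numbers $\theta_0>\theta_1>\dots>\theta_0/2$. Define persistent columns $p_k=(U_k,L_k,(G^k_a),\theta_k)$ by induction. First apply Lemma~\ref{LemDoubling} to $p_{k-1}$, which gives $n_k>h_{k-1}=\max L_{k-1}$. Then, by (P) and the Remark of Section~\ref{SecSources}, shrink the first component so that (\ref{EqSmall}) and (\ref{EqSep}) hold with $g$ the identity. This is possible because $T$ has no periodic point.

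The result is a separated tower, and $L_k$ is the range of $s_k$. For $\omega\in\Xi$, the events $G^k_{s_k(\omega)}$ decrease with $k$. Let $G_\omega$ be their intersection and
$$
W=\{(\varphi(\omega),y):\omega\in\Xi,\ y\in G_\omega\}.
$$
This set is Borel since $\varphi$ is injective. Suppose that $(\varphi(\omega),y)$ and $(T^n\varphi(\omega),S^ny)$ both belong to $W$, with $n\geq1$. By Lemma~\ref{LemTower}(2), for large $k$ and $a=s_k(\omega)$, one has $a+n\in L_k$ and $y\in G^k_a\cap S^{-n}G^k_{a+n}$. This contradicts (\ref{EqColumn}). So $W$ is wandering.

By persistence for the zero kernel, there are $u_l\in U_l$ with $\nu_{T^au_l}(G^l_a)>\theta_0/2$ for all $a\in L_l$. For $l\geq k$,
$$
\nu\bigl(T^{s_l(\omega)}u_l,\,G^k_{s_k(\omega)}\bigr)\geq\nu\bigl(T^{s_l(\omega)}u_l,\,G^l_{s_l(\omega)}\bigr)>\theta_0/2.
$$
Let $l\to\infty$, using (\ref{EqPhi}) and continuity, and then let $k\to\infty$. This gives $\nu(\varphi(\omega),G_\omega)\geq\theta_0/2$ for all $\omega$. The source $\mu=\varphi P$ is recurrent by Lemma~\ref{LemTower}(1), and $\mu\nu(W)\geq\theta_0/2$. This contradicts the recurrence of $\nu$.
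\end{proof}

\section{One-sided recurrent channels}\label{SecMain}

The characterization can now be proved. On sequence spaces, the exceptional set of Proposition~\ref{PropCore} can be removed.

\begin{proposition}\label{PropMain}
A one-sided channel $[A,\nu,B]$ is recurrent if and only if both of the following conditions hold:
\begin{enumerate}
\item $\nu_z$ is a recurrent source for every periodic $z\in A^{\mathbb N}$;
\item $\nu$ has a stationary envelope on the set of all non-periodic points of $A^{\mathbb Z}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $X$ be the set of non-periodic points of $A^{\mathbb Z}$ and $Y=B^{\mathbb N}$.

Assume 1 and 2, and let $W\subset A^{\mathbb Z}\times Y$ be wandering. If $T^px=x$ with $p\geq1$, a forward orbit of $S$ visits $W_x$ at most once in each class of times modulo $p$. So $W_x$ is transient, and $\nu_{x^+}(W_x)=0$ by 1. By 2 and Lemmas~\ref{LemEasy} and~\ref{LemCriterion}, the set $\{x\in X:\nu_{x^+}(W_x)>0\}$ is transient. Lemmas~\ref{LemCriterion} and~\ref{LemTransfer} show that $\nu$ is recurrent.

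Conversely let $\nu$ be recurrent. For periodic $z$, the source $\delta_z$ is recurrent. So are its hookup and the output marginal $\nu_z$, which gives 1.

By Lemma~\ref{LemTransfer}, $x\mapsto\nu_{x^+}$ is a recurrent channel from $X$ to $Y$. By Proposition~\ref{PropCore} and Lemma~\ref{LemTransient}(4), an equivariant kernel $\kappa$ dominates it outside a set $D=\bigcup_{l\in\mathbb Z}T^lW_0$, where $W_0\subset X$ is wandering. Fix a letter $b\in B$. The envelope $\sigma$ is defined separately on three invariant sets.

On $X\setminus D$, the mass $|\kappa_x|$ is positive and constant along orbits. Let $\sigma_x$ be the probability on $B^{\mathbb Z}$ under which $(y_{i-l})_{i\geq0}$ has law $\kappa_{T^{-l}x}/|\kappa_x|$ for each $l\geq0$. These laws are consistent by equivariance, so Kolmogorov's theorem applies. The channel obtained is equivariant and $\sigma_x^+=\kappa_x/|\kappa_x|$.

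On $D$, let $\tilde\nu_x$ be the probability on $B^{\mathbb Z}$ obtained from $\nu_{x^+}$ by writing $b$ at all negative times. For $w\in W_0$ and $l\in\mathbb Z$, let
$$
\sigma_{T^lw}=\frac13\sum_{n\in\mathbb Z}2^{-|n|}S^{l-n}\tilde\nu_{T^nw}.
$$
This is equivariant, and the term $n=l$ gives the domination.

At periodic points, let $\sigma_x$ be the point mass at the constant sequence $b$.
\end{proof}

\noindent{\bf Remark.} The same characterization holds for a two-sided channel, with $\nu_x\ll\sigma_x$ in condition 2. The proof is the one above with $Y=B^{\mathbb Z}$. Lemma~\ref{LemTransfer} and the two extensions to negative times are then unnecessary.

\section{Place of recurrent channels in the classification}\label{SecClass}

This section shows that only periodic inputs can prevent a recurrent channel from being R-AMS. Examples then delimit the results.

\begin{proposition}\label{PropClass}
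Let $[A,\nu,B]$ be a one-sided channel. If $\nu$ is recurrent, then $\mu\nu$ is R-AMS for every R-AMS source $\mu$ which gives no mass to the set of periodic sequences. Moreover, the following are equivalent:
\begin{enumerate}
\item $\nu$ is both a recurrent channel and an R-AMS channel;
\item $\nu$ is recurrent and $\nu_z$ is AMS for every periodic $z$;
\item $\nu$ has a stationary envelope on the whole of $A^{\mathbb Z}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\sigma$ be given by Proposition~\ref{PropMain}. Let $\mu$ be R-AMS and $\hat\mu$ the two-sided stationary extension of $\overline\mu$. The hookup $\hat\mu\sigma$ is stationary, and so is its projection $Q$ on $A^{\mathbb N}\times B^{\mathbb N}$. If $Q(O)=0$, then $\sigma^+_x(O_{x^+})=0$ for $\hat\mu$-almost all $x$. If $x^+$ is not periodic, neither is $x$. Hence $\nu_z(O_z)=0$ for $\overline\mu$-almost all non-periodic $z$. Since $\mu\ll\overline\mu$ and $\mu$ gives no mass to periodic sequences, $\mu\nu(O)=0$. Thus $\mu\nu\ll Q$, and $\mu\nu$ is R-AMS by Lemma~\ref{LemGK}.
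\begin{description}
\item[(1)$\Rightarrow$(2)] For periodic $z$, the source $\delta_z$ is R-AMS. So is the output marginal $\nu_z$ of its hookup.
\item[(2)$\Rightarrow$(3)] Modify $\sigma$ at the periodic points. If $x$ has least period $p$, let $\sigma_x$ be the two-sided stationary extension of $\frac1p\sum_{i<p}\overline{\nu_{(T^ix)^+}}$. It is Borel in $x$, as a limit of Ces\`aro means. It is stationary and constant along the orbit of $x$, hence equivariant. The source $\nu_{x^+}$ is R-AMS, so $\nu_{x^+}\ll\sigma_x^+$ by Lemma~\ref{LemGK}.
\item[(3)$\Rightarrow$(1)] The channel is recurrent by Lemmas~\ref{LemEasy} and~\ref{LemTransfer}. The first paragraph of the proof now applies to periodic inputs as well, and so to any R-AMS source.\qedhere
\end{description}
\end{proof}

In the examples, the alphabets are binary and $\mu_0$ is the fair coin source.

\begin{example}[Recurrence cannot be tested on stationary sources]\label{ExWalk}
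Let $\eta$ be the law of the sequence $(1_{\{Z_n=0\}})_{n\geq0}$, where $Z$ is the simple random walk on $\mathbb Z$ started at $0$. Shifting to the next occurrence of $1$ preserves $\eta$. Hence wandering sets are null and $\eta$ is recurrent. It is not AMS, for its stationary mean would be the point mass at $000\dots$, which does not dominate $\eta$.

Consider the constant channel $\nu_z=\eta$. Its hookup with any stationary source is recurrent, by Lemma~\ref{LemEasy} with input and output exchanged. But $\mu_0\nu$ is not AMS, so $\nu$ is not recurrent by Proposition~\ref{PropClass}. Thus the recurrence of all the laws $\nu_z$ is not sufficient for that of the channel. Nor is it necessary: the identity channel is recurrent, while $\delta_z$ is recurrent only for periodic $z$.
\end{example}

\begin{example}[The restrictions on the source are needed]\label{ExPeriodic}
Let $\nu_z=\eta$ for $z=000\dots$ and for $z=1000\dots$, and let $\nu_z=\delta_{000\dots}$ otherwise. A recurrent source gives no mass to $1000\dots$, so its hookup is a mixture of $\delta_{000\dots}\times\eta$ and of a measure dominated by the product of the source with $\delta_{000\dots}$. Hence $\nu$ is recurrent. Its hookup with the stationary source $\delta_{000\dots}$ is not AMS. Neither is its hookup with the non-recurrent AMS source $\delta_{1000\dots}$.
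\end{example}

\begin{example}[The envelope may need the past of the input]\label{ExBlock}
Let $f(z)=(0,z_0,0,z_2,\dots)$ and $\nu_z=\delta_{f(z)}$. Extend this block code to two-sided sequences by the same rule. Since $fT^2=S^2f$, the channel $\frac12(\delta_{f(x)}+\delta_{Sf(T^{-1}x)})$ is a stationary envelope on $\{0,1\}^{\mathbb Z}$, and $\nu$ is recurrent.

Suppose that a one-sided channel $\kappa$, stationary with respect to $\mu_0$, dominates $\nu$ almost everywhere. The function $w(z)=\kappa_z(\{f(z)\})$ is a.e.\ positive and $w\circ T^2\geq w$ a.e. By ergodicity it is a.e.\ a constant $w>0$. Now $Sf(z)=(z_0,f(T^2z))$, and $z_0$ is independent of $Tz$. So, for almost all $z$, the law $\kappa_{Tz}$ gives mass at least $w$ to each of $(0,f(T^2z))$ and $(1,f(T^2z))$. One more shift gives $w\geq2w$, a contradiction.
\end{example}

\begin{example}[A quasi-stationary channel need not be recurrent]\label{ExDelay}
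Let $\Gamma$ be the invariant set of sequences in which each word has its $\mu_0$-frequency. On $\Gamma$, let $\nu_z=\frac12(\delta_{0z}+\delta_{1z})$, a unit delay with a random first letter. Elsewhere let $\nu_z=\delta_z$. The restriction of a stationary source to $\Gamma$ is a multiple of $\mu_0$, so $\nu$ is quasi-stationary. The set
$$
W=\{(x,y)\in\{0,1\}^{\mathbb Z}\times\{0,1\}^{\mathbb N}:\ y_0\neq x_{-1},\ y_{i+1}=x_i\text{ for }i\geq0\}
$$
is wandering, and $\nu_{x^+}(W_x)=1/2$ for almost every fair coin sequence $x$. By Lemma~\ref{LemTransfer}, $\nu$ is not recurrent, and no modification on a $\mu_0$-null set makes it so.
\end{example}

The block code of Example~\ref{ExBlock} is not quasi-stationary. So the recurrent channels and the quasi-stationary channels form incomparable classes.

\section{Cascades of recurrent channels}\label{SecCascade}

The cascade of $[A,\nu,B]$ and $[B,\nu',C]$ is the channel $(\nu\nu')_z=\int\nu'_y\,d\nu_z(y)$. The first channel may turn non-periodic inputs into periodic outputs, and the class of Proposition~\ref{PropClass} appears again.

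\begin{proposition}\label{PropCascade}
For a one-sided channel $[B,\nu',C]$, the following are equivalent:
\begin{enumerate}
\item $\nu\nu'$ is recurrent for every alphabet $A$ and every recurrent channel $[A,\nu,B]$;
\item $\nu'$ is both a recurrent channel and an R-AMS channel.
\end{enumerate}
The channels which satisfy 2 form a class stable under cascading.
\end{proposition}
\begin{proof}
Assume 2 and let $\sigma'$ be an envelope of $\nu'$ on $B^{\mathbb Z}$. The channel $(z,y)\mapsto\nu'_y$, with input alphabet $A\times B$, has the envelope $(x,y)\mapsto\sigma'_y$. So it is recurrent. If $\mu$ and $\nu$ are recurrent, feeding $\mu\nu$ into this channel gives a recurrent law on $A^{\mathbb N}\times B^{\mathbb N}\times C^{\mathbb N}$. Its marginal on $A^{\mathbb N}\times C^{\mathbb N}$ is the hookup of $\mu$ and $\nu\nu'$. This proves 1.

Assume 1. Taking for $\nu$ the identity shows that $\nu'$ is recurrent. Let $y\in B^{\mathbb N}$ be periodic. The constant channel $\delta_y$ with binary input is recurrent, by Lemma~\ref{LemEasy} applied to the uniform law on the orbit of $y$. So the constant channel $\nu'_y$ with binary input is recurrent. By Proposition~\ref{PropClass}, $\mu_0\times\nu'_y$ is AMS, and so is $\nu'_y$. The equivalence in Proposition~\ref{PropClass} gives 2.

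Finally let $\sigma$ and $\sigma'$ be envelopes of $\nu$ and $\nu'$ at all inputs. The cascade $\sigma\sigma'$ is equivariant. If $(\sigma\sigma')^+_x(G)=0$, then $\nu'_y(G)=0$ for $\sigma^+_x$-almost all $y$, hence for $\nu_{x^+}$-almost all $y$. So $\sigma\sigma'$ is an envelope of $\nu\nu'$ on $A^{\mathbb Z}$.
\end{proof}

\begin{example}\label{ExCascade}
The constant channel $\delta_{000\dots}$ and the channel of Example~\ref{ExPeriodic} are recurrent. Their cascade is the non-recurrent channel of Example~\ref{ExWalk}.
\end{example}

\appendix
\section{Proof of Lemma~\ref{LemTransfer}}\label{AppTransfer}

Let $Y=B^{\mathbb N}$. Both implications are proved by contraposition, using Lemma~\ref{LemCriterion}.

\medskip
\emph{From one-sided to two-sided inputs.} Let $W\subset A^{\mathbb N}\times Y$ be wandering and suppose that $E=\{z:\nu_z(W_z)>0\}$ is not transient. Lemmas~\ref{LemSW} and~\ref{LemTower} give $\varphi:\Xi\to E$ with $\varphi(\tau\omega)=T^{r(\omega)}\varphi(\omega)$. The odometer is invertible, and this supplies a past. Let $r_l(\omega)=\sum_{i=1}^lr(\tau^{-i}\omega)\geq l$. For $i\in\mathbb Z$, define
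$$
\hat\varphi(\omega)_i=\varphi(\tau^{-l}\omega)_{i+r_l(\omega)}\quad\text{for any }l\geq0\text{ such that }i+r_l(\omega)\geq0.
$$
By the identity satisfied by $\varphi$, this does not depend on $l$. Taking $l=0$ gives $\hat\varphi(\omega)^+=\varphi(\omega)$. Since $r_{l+1}(\tau\omega)=r(\omega)+r_l(\omega)$, one has $\hat\varphi(\tau\omega)=T^{r(\omega)}\hat\varphi(\omega)$. By Lemma~\ref{LemTower}(1), $\hat\varphi P$ is a recurrent source on $A^{\mathbb Z}$. It is carried by $\pi^{-1}E$, so its hookup with $x\mapsto\nu_{x^+}$ gives positive mass to the wandering set $(\pi\times\mathrm{id})^{-1}W$.

\medskip
\emph{From two-sided to one-sided inputs.} Let $W\subset A^{\mathbb Z}\times Y$ be wandering and suppose that $E=\{x:\nu_{x^+}(W_x)>0\}$ is not transient. The first step is to find a set $K\subset E$ which carries a recurrent source $\mu$ and satisfies
\begin{equation}\label{EqK}
x,x'\in K,\quad n\geq0,\quad T^n\pi x=\pi x'\quad\Longrightarrow\quad T^nx=x'.
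\end{equation}
If $E$ contains a periodic point $x$, take $K=\{x\}$ and $\mu=\delta_x$. Otherwise, note that the sets
$$
\{x:x_{i+p}=x_i\text{ for all }i\geq0,\ x_{p-1}\neq x_{-1}\},\qquad p\geq1,
$$
are wandering. Their translates contain every non-periodic $x$ such that $x^+$ is eventually periodic. After removing these translates, $E$ is still not transient, and the points $\pi T^jx$, $j\geq0$, are distinct for each $x\in E$. Lemma~\ref{LemSW} gives a tower separated by $\pi$. By Lemma~\ref{LemTower}, $K=\varphi(\Xi)$ is Borel, satisfies (\ref{EqK}) and carries the recurrent source $\mu=\varphi P$.

Now let $W'=(\pi\times\mathrm{id})\bigl(W\cap(K\times Y)\bigr)$. By (\ref{EqK}) with $n=0$, $\pi$ is injective on $K$, so $W'$ is Borel. By (\ref{EqK}) with $n\geq1$, $W'$ is wandering because $W$ is. The one-sided source $\pi\mu$ is recurrent and
$$
(\pi\mu)\nu(W')=\int_K\nu_{x^+}(W_x)\,d\mu>0.
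$$
Hence $\nu$ is not recurrent.\qed

\end{document}
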